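# Steered Gibbs Sampling: From Adaptive Splashes to Exponential Speedups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a parallel Gibbs sampler can gain by looking at the current state before choosing which variables to update. Every update must remain an ordinary Gibbs update, with no rejection or reweighting, and the target must be exactly invariant. We show that the gain can be exponential. Our construction, the Steered sampler, chooses its block so that the variables left outside appear to come from a different mode. For the Ising model on a random $\Delta$-regular graph with $\Delta\ge 27$, it mixes in $O(\log n)$ rounds throughout an interval of temperatures below the phase transition, while updating only an independent set in each round. On the same models, every state-independent schedule needs exponentially many rounds, even with blocks of treewidth $cn/\log n$. So does every Metropolis-corrected choice of independent sets. We also give a model on which an explicit linear-time scheduler achieves an exponential gain.

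## 1 INTRODUCTION

A parallel Gibbs sampler works in rounds. In each round a scheduler picks a block of variables, and the processors redraw the block from its conditional distribution. Gonzalez et al. [2011] proposed two such samplers: the Chromatic sampler, whose blocks are independent sets, and the Splash sampler, whose blocks have bounded treewidth. They grow Splashes with a heuristic that reads the current state. Since this can change the stationary distribution, they use it only during burn-in, and they ask whether a correct sampler can go on adapting.

There are established ways to make adaptation safe. One can let it die out [Łatuszyński et al., 2013], reweight the output [Zanella and Roberts, 2019], or add a Metropolis correction [Maire and Vandekerkhove, 2018]. The last work is closest to ours, and it proves a gain linear in the dimension on an example. In this work we allow none of these devices. *If the scheduler sees the whole state, controls only the choice of block, and must preserve the target exactly, can it cross a barrier that no fixed schedule can cross?*

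The Ising model is a natural test. On graphs of maximum degree $\Delta$, Gibbs sampling is fast below the inverse temperature $\beta_c=\operatorname{artanh}(1/(\Delta-1))$. This is known both for single sites [Mossel and Sly, 2013] and for arbitrary state-independent blocks [Blanca et al., 2021]. Above $\beta_c$, the model on a random regular graph has two phases separated by an exponential bottleneck [Dembo and Montanari, 2010]. Recent low-temperature mixing results therefore work within one phase [Paliy and Sohn, 2026, Galanis and Štefankovič, 2026].

We introduce the **Steered** sampler and prove that it mixes in $O(\log n)$ rounds, from every starting state, on an interval extending strictly above $\beta_c$. It never writes a value into the state. It only decides which values to leave alone, and the Gibbs update then moves the chain to the other phase. The effect requires parallelism, since it disappears if only $o(n)$ variables are updated at once.

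Our main theorem counts rounds and does not bound the work of the scheduler, which must itself sample an auxiliary variable. It describes the power of adaptive schedules and is not a new polynomial-time algorithm for ferromagnets, for which other methods exist [Guo and Jerrum, 2018]. In the example of Sec. 3.1 the scheduler is explicit and runs in linear time.

## 2 BLOCK RULES

Let $\pi$ be a positive distribution on $\{\pm1\}^V$ with Markov random field $G=(V,E)$ and $|V|=n$. A **rule** assigns to each state $x$ a distribution $q(\cdot\mid x)$ on subsets of $V$. One round draws $S\sim q(\cdot\mid x)$ and then redraws $x_S$ from $\pi(\cdot\mid x_{-S})$. The new state depends on the old one only through the **view** $(S,x_{-S})$. The mixing time is the number of rounds needed to come within total variation $1/4$ of $\pi$ from every start.

A rule is **exact** if one round preserves $\pi$. It is **blind** if $q(S\mid x)$ depends only on $S$ and $x_{-S}$. Under a blind rule, a sample from $\pi$ has conditional law $\pi(\cdot\mid x_{-S})$ given its view, so blind rules are exact. The Chromatic sampler and the non-adaptive Splash sampler use blind rules.

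Exact rules need not be blind. For two independent uniform bits, update the first with probability $3/4$ if they agree and $1/4$ if they differ, and otherwise update the second. All four views have probability $1/4$, so this rule is exact. The warning in Gonzalez et al. [2011, Sec. 4.3] should thus be read as saying that state-dependent selection *can* fail.

For a distribution $\rho$ on blocks and a distribution $\xi$ on states, we write $R\xi$ for the law of $(S,X_{-S})$ when $S\sim\rho$ and $X\sim\xi$ are independent.

### 2.1 Ising Models up to the Threshold

The Ising model with coupling $\beta\ge0$ and fields $h\in\mathbb R^V$ is

$$\mu_{\beta,h}(x)\propto\exp\Big(\beta\sum_{uv\in E}x_ux_v+h\cdot x\Big).$$

Let $m(\beta,h)$ be its mean vector. We need two consequences of known results. In both, $G$ has maximum degree at most $\Delta$, where $\Delta\ge3$.

**Lemma 2.1 (Response to Fields).** *Let $\beta\le\beta_c$ and $s=1-(\Delta-1)\tanh\beta$. If $\|h-h'\|_\infty\le2\delta$, then*

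$$\tfrac12\|m(\beta,h)-m(\beta,h')\|_\infty\le\frac{\Delta}{\Delta-1}\,\ell ,$$

*where we may take $\ell=\delta/s$ if $s>0$, and $\ell=2\delta^{1/3}$ if $\delta\le1/8$.*

*Proof.* Put $\theta=\tanh\beta\le1/2$ and $f(y)=\operatorname{artanh}(\theta\tanh y)$. Then

$$f'(y)=\frac{\theta}{1+(1-\theta^2)\sinh^2y}.$$

This is even and nonincreasing on $[0,\infty)$, so $|f(y)-f(y')|\le2f(|y-y'|/2)$. Moreover $f(y)\le\theta y$ for $y\ge0$. On $[0,1]$ we have $f'(y)\le\theta(1-3y^2/8)$, and so $f(y)\le\theta(y-y^3/8)$. Both choices of $\ell$ therefore satisfy

$$\delta+(\Delta-1)f(\ell)\le\ell. \tag{2.1}$$

By the self-avoiding walk theorem of Weitz [2006], the marginal at a vertex equals the root marginal of an Ising model on a finite tree. The root has at most $\Delta$ children and the other nodes have at most $\Delta-1$. Some leaves are fixed to $\pm1$, in a pattern independent of $h$. Every other node carries the field of a vertex of $G$.

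The root mean is $\tanh L_{\rm root}$, where $L_a=h_a+\sum_{b\text{ child of }a}f(L_b)$ and $L=\pm\infty$ at the fixed leaves. These leaves contribute equally under $h$ and $h'$. By (2.1) and induction, $|L_a-L'_a|\le2\ell$ at every free node below the root. At the root the difference is at most $2\delta+2\Delta f(\ell)\le2\Delta\ell/(\Delta-1)$. □

**Lemma 2.2 (Contraction of Views).** *Let $\beta\le\beta_0<\beta_c$ and $\|h\|_\infty\le2$, and put $\mu=\mu_{\beta,h}$. Suppose $\rho$ covers each vertex with probability at least $p>0$. There is $c=c(\Delta,\beta_0,p)>0$ such that*

$$\mathrm{KL}(R\xi\,\|\,R\mu)\le(1-c)\,\mathrm{KL}(\xi\,\|\,\mu)\qquad\text{for all }\xi\ll\mu. \tag{2.2}$$

*Proof.* Blanca et al. [2021, Theorem 1.7] prove that

$$p\,\mathrm{KL}(\xi\|\mu)\le C\sum_S\rho(S)\big[\mathrm{KL}(\xi\|\mu)-\mathrm{KL}(\xi_{-S}\|\mu_{-S})\big],$$

which is (2.2) with $c=p/C$. Their constant $C$ depends only on $\Delta$ and two bounds, each required to hold after any set of variables is fixed. The first is a lower bound $b$ on single-site marginals. The second is an upper bound on the top eigenvalue of the influence matrix, whose entries are $\mathbf P(X_u=a'\mid X_v=a)-\mathbf P(X_u=a')$ for $u\ne v$ and zero for $u=v$.

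The first bound holds because degrees and fields are bounded. For the second, fixing variables gives an Ising model on a subgraph. Letting $\delta\to0$ in Lemma 2.1 gives $\sum_u|\mathrm{Cov}(X_v,X_u)|\le\Delta/((\Delta-1)s)$. Each influence is at most $|\mathrm{Cov}(X_v,X_u)|/(4b)$ in absolute value. The absolute row sums, and hence the eigenvalues, are therefore bounded. □

## 3 THE STEERED SAMPLER

Fix $\rho$. We say that $\mu$ **imitates** $\nu$ if there is a rule $Q$ such that, for $X\sim\mu$ and $S\sim Q(\cdot\mid X)$, the view $(S,X_{-S})$ has law $R\nu$. A processor that receives only this view cannot distinguish it from a blind view of a sample from $\nu$.

Imitation places linear constraints on $\nu$ and the joint law of $(X,S)$. The pairs $(\mu,\nu)$ for which it holds thus form a compact convex set. Consequently **imitation is preserved by mixtures**: if a random measure $\mu_\omega$ almost surely imitates $\nu_\omega$, then $\mathbf E\mu_\omega$ imitates $\mathbf E\nu_\omega$.

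Now suppose that $\pi=\sum_z\alpha(z)\pi_z$ is a finite mixture in which every $\pi_z$ imitates every $\pi_{z'}$, through a rule $Q_{z,z'}$. The Steered sampler (Alg. 1) assigns the state to a component and then disguises it as a sample from a fresh component.

**Algorithm 1: One Round of the Steered Sampler**

```
Input: current state x
1  with probability 1/2
2      draw S from ρ                                // blind
3  otherwise
4      draw z with probability α(z) π_z(x) / π(x)
5      draw z' from α, independently
6      draw S from Q_{z,z'}( · | x)                 // steered
7  redraw x_S from π( · | x_{-S})
```

Lines 1–6 define a single rule $q(S\mid x)$ with no memory. Line 7 does not use $z$ or $z'$.

**Theorem 3.1 (Exactness and Mixing).** *Suppose that every $\pi_z$ imitates every $\pi_{z'}$, and that (2.2) holds for each $\mu=\pi_z$ with the same $c$. Then Alg. 1 is exact, and each round multiplies $\mathrm{KL}(\cdot\,\|\,\pi)$ by at most $1-c/2$. Its mixing time is at most $\lceil(2/c)\log(8\log(1/\min_x\pi(x)))\rceil$.*

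*Proof.* Let $x\sim\xi$ and draw $z$ as in Line 4. Write the joint law as $\tilde\alpha(z)\xi_z(x)$. By the chain rule,

$$D:=\mathrm{KL}(\xi\|\pi)=\mathrm{KL}(\tilde\alpha\|\alpha)+D',\qquad D':=\sum_z\tilde\alpha(z)\,\mathrm{KL}(\xi_z\|\pi_z).$$

In the blind branch, revealing $z$ can only increase the divergence. Hence (2.2) gives

$$\mathrm{KL}(R\xi\|R\pi)\le\mathrm{KL}(\tilde\alpha\|\alpha)+(1-c)D'=D-cD'.$$

For the steered branch, let $T_{z,z'}$ be the map from laws of states to laws of views induced by $Q_{z,z'}$. The view has law $\sum_{z,z'}\tilde\alpha(z)\alpha(z')\,T_{z,z'}\xi_z$. Since $T_{z,z'}\pi_z=R\pi_{z'}$, we also have

$$R\pi=\sum_{z,z'}\tilde\alpha(z)\alpha(z')\,T_{z,z'}\pi_z .$$

These two mixtures have the same weights. By convexity and data processing, their divergence is at most $D'$.

Averaging the branches, the divergence of the view from $R\pi$ is at most $\frac12(D-cD'+D')\le(1-c/2)D$. Line 7 maps $R\pi$ to $\pi$ and cannot increase divergence. This proves the contraction. Taking $\xi=\pi$ gives exactness, and Pinsker's inequality gives the mixing time. □

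### 3.1 An Explicit Rule with Star-Shaped Splashes

Take $k\ge3$ hubs and join each pair $i,j$ by a path $i-a-b-j$ through two new vertices, so that $n=k^2$. Let $\pi$ be the zero-field Ising model on this graph with $\theta=\tanh\beta=1/10$. We call it the **hub model**.

Let $z$ be the vector of hub spins and $\pi_z=\pi(\cdot\mid z)$. The law of $z$ is

$$\alpha(z)\propto\exp\Big(\tfrac K2\big(\textstyle\sum_iz_i\big)^2\Big),\qquad K=\operatorname{artanh}(\theta^3). \tag{3.1}$$

It can be sampled by drawing the number of plus spins and placing them uniformly. Given $z$, the paths are independent, and the inner spins of the path from $i$ to $j$ have law

$$P_z(a,b)=\frac{(1+\theta z_ia)(1+\theta ab)(1+\theta bz_j)}{4(1+\theta^3z_iz_j)}>0.18 .$$

Each inner spin has mean at most $\theta+\theta^2=0.11$ in absolute value.

Let $\rho$ leave out one inner vertex of each path, chosen independently and uniformly, and put all other vertices in the block. The block induces $k$ disjoint stars, which are conditionally independent Splashes of treewidth one.

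**Proposition 3.2 (Linear-Time Steering).** *The hub model has an exact rule with blocks of treewidth one that mixes in $O(\log n)$ rounds and uses $O(n)$ arithmetic operations per round.*

*Proof.* On each path, let $d_1(a)=P_{z'}(a)-P_z(a)$ and $d_2(b)=P_{z'}(b)-P_z(b)$ be the changes in the two marginals. Independently across paths, let $Q_{z,z'}$ leave out the first inner vertex with probability

$$\frac12+\frac{d_1(a)-d_2(b)}{4P_z(a,b)},$$

and otherwise leave out the second. This is a probability because $|d_1|,|d_2|\le0.11$.

Since $d_2$ sums to zero, the first vertex is left out and shows $a$ with probability $\frac12P_z(a)+\frac12d_1(a)=\frac12P_{z'}(a)$. Likewise, the second is left out and shows $b$ with probability $\frac12P_{z'}(b)$. The hubs are never in the view, so $\pi_z$ imitates $\pi_{z'}$.

Under $\pi_z$ the inner spins form an Ising model on a matching, with fields $\pm\beta$. Lemma 2.2 applies with $\Delta=3$ and $p=1/2$. Theorem 3.1 finishes the proof, since $\log(1/\min\pi)=O(n)$. □

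In Sec. 5 we show that blind rules with small treewidth need $e^{\Omega(n)}$ rounds on this model.

## 4 STEERING ACROSS A PHASE TRANSITION

The hub model was designed to be steered. We now treat ordinary bounded-degree Ising models and allow only independent sets as blocks. Throughout this section, $G$ has maximum degree at most $\Delta$, and its adjacency matrix $A$ has all eigenvalues at least $-\lambda$, where $\lambda\ge 0$ satisfies

$$\kappa:=\frac{\Delta+\lambda}{\Delta-2}<\frac32 . \tag{4.1}$$

By Friedman [2008], a random $\Delta$-regular graph has least eigenvalue at least $-2\sqrt{\Delta-1}-0.1$ with probability tending to one. This gives (4.1) for all $\Delta\ge27$.

Let $\rho$ be the hard-core distribution, $\rho(S)\propto\Delta^{-|S|}$ on independent sets, and set $p=1/(8(\Delta+1))$. Consider any hard-core model on $G$ with activities in $[0,2/\Delta]$. A vertex of activity $1/\Delta$ is occupied with probability $1/(\Delta+1)$ when its neighbors are vacant. Its occupation probability is therefore at least

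$$\frac1{\Delta+1}\Big(1+\frac2\Delta\Big)^{-\Delta}\ge p. \tag{4.2}$$

The construction has three parts. We first show that nearby product measures imitate each other. We then extend this to Ising models up to and including $\beta_c$. Finally, we write a model above $\beta_c$ as a mixture of nearby models below it.

### 4.1 Product Measures

**Lemma 4.1 (Imitation by Tilted Activities).** *If $\|h-h'\|_\infty\le p/4$, then $\mu_{0,h}$ imitates $\mu_{0,h'}$.*

*Proof.* Write the measures as $\mu=\prod_v\mu_v$ and $\nu=\prod_v\nu_v$, and put $r_v=\mu_v(x_v)/\nu_v(x_v)$. Then $|\log r_v|\le p/2$, so $|r_v-1|\le p$.

Number the vertices $1,\dots,n$. Given $x$, we define multipliers $\gamma_v=\gamma_v(x_1,\dots,x_v)$ in order. Let $p_v$ be the probability that $v\in S$ under the law proportional to $\rho(S)\prod_{u\in S,\,u<v}\gamma_u$, and set

$$\gamma_v=1+\frac{r_v-1}{p_v}.$$

If the earlier multipliers lie in $[0,2]$, then $p_v\ge p$ by (4.2), and so $\gamma_v\in[0,2]$.

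Let $Z_v=\sum_S\rho(S)\prod_{u\in S,\,u\le v}\gamma_u$. Then $Z_0=1$ and $Z_v/Z_{v-1}=1+p_v(\gamma_v-1)=r_v$. Hence $Z_n=\mu(x)/\nu(x)$. The rule $Q(S\mid x)=Z_n^{-1}\rho(S)\prod_{v\in S}\gamma_v$ therefore satisfies

$$\mu(x)\,Q(S\mid x)=\rho(S)\,\nu(x)\prod_{v\in S}\gamma_v .$$

Since $p_v$ depends only on $x_1,\dots,x_{v-1}$, we have $\sum_{x_v}\nu_v(x_v)\gamma_v=1$. Summing the display over the coordinates in $S$, from the largest index to the smallest, leaves $\rho(S)\nu(x_{-S})$. □

### 4.2 Models up to the Threshold

We decompose an Ising model into product measures by stochastic localization [Eldan, 2013, Chen and Eldan, 2022]. Controlling this process through covariance bounds is an established method [Mikulincer and Shenfeld, 2024, Bauerschmidt and Dagallier, 2024, Chen et al., 2025]. However, the linear response bound diverges at $\beta_c$, and we need an estimate that is uniform in both $n$ and $\beta\le\beta_c$. We obtain one by using the cube-root bound of Lemma 2.1 until the process has moved away from criticality.

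**Lemma 4.2 (Uniform Coupling of Fields).** *Let $\beta\le\beta_c$ and $\|h-h'\|_\infty\le2\delta_0$, where $0<\delta_0\le1/48$. There are jointly distributed random fields $H,H'$ with $\mu_{\beta,h}=\mathbf E\mu_{0,H}$ and $\mu_{\beta,h'}=\mathbf E\mu_{0,H'}$, such that almost surely*

$$\|H-H'\|_\infty\le12\,\delta_0^{\,1-2\kappa/3}.$$

*Proof.* The matrix $C=A+\lambda I$ is positive semidefinite. For a standard Brownian motion $B$ in $\mathbb R^V$, solve

$$dH_t=C\,m(\beta-t,H_t)\,dt+C^{1/2}dB_t,\qquad H_0=h,\quad0\le t\le\beta .$$

The drift is bounded and Lipschitz, so there is a unique strong solution. Put $\mu_t=\mu_{\beta-t,H_t}$, and let $m_t$ be its mean. Since $x^{\mathsf T}x=n$ for every state,

$$\mu_t(x)\propto\mu_{\beta,0}(x)U_t(x),\qquad U_t(x)=\exp\big(H_t\cdot x-\tfrac t2x^{\mathsf T}Cx\big).$$

Itô's formula gives $dU_t(x)=U_t(x)\,x\cdot dH_t$ and, after normalizing,

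$$d\mu_t(x)=\mu_t(x)(x-m_t)\cdot(dH_t-Cm_t\,dt)=\mu_t(x)(x-m_t)\cdot C^{1/2}dB_t .$$

Thus $\mu_t(x)$ is a bounded martingale, and $H=H_\beta$ satisfies $\mu_{\beta,h}=\mathbf E\mu_{0,H}$. Define $H'_t$ and $H'$ in the same way, starting from $h'$ and using the same Brownian motion.

The noise cancels in $H_t-H'_t$, so $\delta=\frac12\|H_t-H'_t\|_\infty$ is Lipschitz in $t$. The absolute row sums of $C$ are at most $\Delta+\lambda$. By Lemma 2.1, for almost every $t$,

$$\frac{d\delta}{dt}\le(\Delta+\lambda)\frac{\Delta}{\Delta-1}\,\ell .$$

Change the time variable to $s=1-(\Delta-1)\tanh(\beta-t)$, which increases from some $s_0\ge0$ to $1$. We have

$$\frac{ds}{dt}=(\Delta-1)\big(1-\tanh^2(\beta-t)\big)\ge\frac{\Delta(\Delta-2)}{\Delta-1}.$$

Therefore $d\delta/ds\le\kappa\ell$.

Let $s_1=\max(s_0,\delta_0^{2/3})$. On $[s_0,s_1]$ we use $\ell=2\delta^{1/3}$, which gives $d\delta/ds\le3\delta^{1/3}$ as long as $\delta\le1/8$. Comparison with the corresponding differential equation yields

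$$\delta\le\big(\delta_0^{2/3}+2(s-s_0)\big)^{3/2}\le3^{3/2}\delta_0<6\delta_0\le\tfrac18 ,$$

so the bound holds on the whole interval. On $[s_1,1]$ we use $\ell=\delta/s$. The final value of $\delta$ is then at most $6\delta_0s_1^{-\kappa}\le6\delta_0^{1-2\kappa/3}$. □

By (4.1), the exponent $1-2\kappa/3$ is positive. We may thus fix $\delta_*\in(0,1/48]$, depending only on $\Delta$ and $\lambda$, with $12\delta_*^{1-2\kappa/3}\le p/4$. Since imitation is preserved by mixtures, Lemmas 4.1 and 4.2 show that

$$\mu_{\beta,h}\text{ imitates }\mu_{\beta,h'}\quad\text{whenever }\beta\le\beta_c\text{ and }\|h-h'\|_\infty\le2\delta_* . \tag{4.3}$$

### 4.3 Models Beyond the Threshold

A small amount of coupling can be exchanged for small random fields by the discrete Hubbard–Stratonovich identity [Hirsch, 1983]. If $\cosh2\eta=e^{2\tau}$ with $\eta\ge0$, then

$$e^{\tau x_ux_v}=\tfrac12e^{-\tau}\sum_{z=\pm1}e^{\eta z(x_u+x_v)}.$$

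Set $\tau_*=\frac12\log\cosh(\delta_*/\Delta)$. Given $\beta$, apply the identity on every edge with $\tau=\min(\beta,\tau_*)$, so that $\eta\le\delta_*/(2\Delta)$. For suitable probability weights $\alpha$ we obtain

$$\mu_{\beta,h}=\sum_{z\in\{\pm1\}^E}\alpha(z)\,\mu_{\beta-\tau,\,h+g(z)},\qquad g_v(z)=\eta\sum_{e\ni v}z_e,\qquad\|g(z)\|_\infty\le\frac{\delta_*}2 . \tag{4.4}$$

**Theorem 4.3 (Rapid Mixing Beyond the Threshold).** *Assume (4.1), and let $\beta_*=\beta_c+\tau_*/2>\beta_c$. For every $\beta\le\beta_*$ and $\|h\|_\infty\le1$, the model $\mu_{\beta,h}$ has an exact rule whose blocks are independent sets and whose mixing time is $O(\log n)$. Both $\beta_*$ and the implied constant depend only on $\Delta$ and $\lambda$.*

*Proof.* Use the mixture (4.4). Its components have coupling $\beta-\tau\le\max(0,\beta_c-\tau_*/2)<\beta_c$ and fields bounded by $2$. By (4.2) and Lemma 2.2, they satisfy (2.2) with a common $c=c(\Delta,\lambda)$. Their fields differ by at most $\delta_*$, so they imitate one another by (4.3). Now apply Theorem 3.1, using $\log(1/\min\pi)=O(n)$. □

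The same argument has a consequence that involves no Markov chain. Two Gibbs measures for the same specification must coincide if *independent* samples from them almost surely have no infinite path of disagreements [van den Berg, 1993]. Under a general coupling, even isolated disagreements are compatible with distinct phases.

**Corollary 4.4 (Isolated Disagreements).** *Let $\Delta\ge27$, and let $\beta>\beta_c$ be sufficiently close to $\beta_c$. The plus and minus Ising measures on the infinite $\Delta$-regular tree, which are distinct, can be coupled so that they never disagree at two adjacent vertices.*

*Proof.* On a finite ball, the two measures have marginals $\mu_{\beta,h}$ and $\mu_{\beta,-h}$. Here $h$ vanishes off the leaves, and on the leaves it equals the positive solution of $y=(\Delta-1)\operatorname{artanh}(\tanh\beta\tanh y)$. This solution tends to zero as $\beta\downarrow\beta_c$. Every ball satisfies (4.1) with $\lambda=2\sqrt{\Delta-1}$.

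We may therefore assume that $\beta\le\beta_*$ and $\|h\|_\infty\le\delta_*/2$. Decompose both measures by (4.4). By (4.3), each component of the first imitates each component of the second, so $\mu_{\beta,h}$ imitates $\mu_{\beta,-h}$.

Draw $X\sim\mu_{\beta,h}$, draw $S$ from the imitating rule, and draw $Y$ from $\mu_{\beta,-h}(\cdot\mid X_{-S})$. Then $Y\sim\mu_{\beta,-h}$, and $X=Y$ outside the independent set $S$. Take a subsequential weak limit as the ball grows. □

## 5 LOWER BOUNDS

We now compare the Steered sampler with the alternatives. In this section $h=0$, and $M(x)$ is the sum of the spins over a fixed set, which is $V$ unless stated otherwise. For one step $X\to Y$ of a stationary chain, let

$$\phi=\mathbf P\big(M(X)>0\ge M(Y)\big).$$

In our applications $\pi(M=0)\to0$, so symmetry gives $1/3\le\pi(M>0)\le1/2$ for large $n$. A chain started from $\pi(\cdot\mid M>0)$ then leaves $\{M>0\}$ within $t$ rounds with probability at most $3t\phi$. Hence

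$$t_{\rm mix}\ge1/(12\phi). \tag{5.1}$$

The same argument covers a prescribed sequence of rules, such as a scan through the colors, if $\phi$ bounds every round.

The first lemma is the standard bottleneck estimate [Dembo and Montanari, 2010]. We include a proof of the form we need.

**Lemma 5.1 (Bottleneck).** *Let $G$ be a random $\Delta$-regular graph with $\Delta\ge27$, and let $\beta>\beta_c$. There are $\varepsilon,c>0$ such that $\pi(|M|\le\varepsilon n)\le e^{-cn}$ with probability tending to one. For large $\beta$ we may take $\varepsilon=1/2$.*

*Proof.* We work in the configuration model, which is simple with probability bounded away from zero. Fix $x$ with $|M(x)|\le\varepsilon n$. To compute its expected weight, we may fix the pairing and give the $\Delta n$ half-edges independent uniform signs, conditioned to sum to $\Delta M(x)$.

Without conditioning, the expected weight is $(\cosh\beta)^{\Delta n/2}$. The conditioning event has probability at least $e^{-\Delta n\varepsilon^2}/(\Delta n+1)$. By Markov's inequality, with probability tending to one, these states have total weight at most

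$$n^2\exp\big(n(\Phi_0+\Delta\varepsilon^2)\big),\qquad\Phi_0=\log2+\tfrac\Delta2\log\cosh\beta .$$

Ruozzi [2012] proves that the log partition function of a binary ferromagnet is at least the Bethe functional of any locally consistent marginals. With $\theta=\tanh\beta$, take vertex marginals $(1+rx_v)/2$ and edge marginals $(1+r(x_u+x_v)+\theta x_ux_v)/4$. Writing $\mathcal H$ for entropy, the functional per vertex is

$$\tfrac\Delta2(\beta\theta+\mathcal H_{\rm edge})-(\Delta-1)\mathcal H_{\rm vertex}=\Phi_0+\frac{r^2}2\Big(\Delta-1-\frac\Delta{1+\theta}\Big)+O(r^4).$$

This exceeds $\Phi_0$ for small $r>0$, because $(\Delta-1)\theta>1$. A sufficiently small $\varepsilon$ gives the first claim.

For the second claim, bound the partition function below by $e^{\beta\Delta n/2}$. As $\beta\to\infty$, the exponent $\Phi_0+\Delta/4-\beta\Delta/2$ tends to $(1-\Delta/2)\log2+\Delta/4$, which is negative. □

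The second lemma adapts the cutwidth argument of Berger et al. [2005].

**Lemma 5.2 (Blind Rules).** *Consider an Ising model on a graph of maximum degree $d$, and a blind rule whose blocks induce subgraphs of treewidth at most $w$. Then*

$$\phi\le n\,e^{4\beta W}\pi(|M|\le1),\qquad W=d(w+1)(1+\log_2n).$$

*Proof.* A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half its size [Robertson and Seymour, 1986]. Order a block by listing such a separator first and then listing the components one after another, recursively. Every edge between a given prefix and the rest of the block touches one of at most $1+\log_2n$ separators. There are thus at most $W$ such edges.

Condition on the view. Since the rule is blind, $X$ and $Y$ are independent with the same law $\pi'=\pi(\cdot\mid x_{-S})$. Exchanging their values on a prefix is a bijection on pairs, and it changes $\pi'(X)\pi'(Y)$ by a factor of at most $e^{4\beta W}$. So the hybrid that uses $Y$ on this prefix and $X$ elsewhere has $|M|\le1$ with probability at most $e^{4\beta W}\pi'(|M|\le1)$.

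If $M(X)>0\ge M(Y)$, then the first hybrid with $M\le0$ has $|M|\le1$. Sum over the at most $n$ nonempty prefixes and average over the view. □

**Theorem 5.3 (Exponential Separation).** *Let $G$ be a random $\Delta$-regular graph with $\Delta\ge27$, and let $\beta>\beta_c$. There is $c>0$ such that, with probability tending to one, all of the following have mixing time at least $e^{cn}$:*

1. *blind rules with blocks of treewidth at most $cn/\log n$;*
2. *exact rules with blocks of size at most $cn$;*
3. *arbitrary rules on independent sets, when the Gibbs proposal $y$ is accepted with the Metropolis probability $\min\{1,q(S\mid y)/q(S\mid x)\}$;*
4. *exact rules on independent sets, provided $\beta$ is sufficiently large.*

*Proof.* Part 1 follows from Lemmas 5.1 and 5.2 and (5.1). For the other parts we use

$$\phi\le2\pi(|M|\le\varepsilon n)+\mathbf P\big(|M(X)-M(Y)|>2\varepsilon n\big).$$

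The last term vanishes if all blocks have size at most $\varepsilon n$, which proves Part 2. An independent set in a regular graph has size at most $n/2$, so taking $\varepsilon=1/2$ proves Part 4.

In Part 3, an accepted move from $x$ to $y$ through $S$ has stationary probability

$$\pi(x)\,\pi(y\mid x_{-S})\min\{q(S\mid x),q(S\mid y)\},$$

which is symmetric in $x$ and $y$. If $|M(x)-M(y)|>2\varepsilon n$, then one of the two values is more than $\varepsilon n$ from $\mathbf E_\pi[M\mid x_{-S}]$. At the cost of a factor of two, assume that it is $M(y)$, and bound the minimum by $q(S\mid x)$. The spins in $S$ are conditionally independent, so Hoeffding's inequality bounds the last term by $4e^{-\varepsilon^2n/2}$. □

For $\beta_c<\beta\le\beta_*$, Theorem 4.3 and Parts 1–3 apply to the same model. Thus an exact rule mixes in $O(\log n)$ rounds where the Chromatic sampler and the non-adaptive Splash sampler need $e^{\Omega(n)}$. By Part 2, the gain is also exponential over the best exact rule that updates one variable at a time.

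For the hub model, let $M$ be the sum of the hub spins. By (3.1), $\pi(|M|\le1)\le2^ke^{-K(k^2-1)/2}=e^{-\Omega(n)}$. Lemma 5.2 with $d=k-1$ shows that, for a small constant $c$, blind rules of treewidth at most $c\sqrt n/\log n$ need $e^{\Omega(n)}$ rounds. The gain in Proposition 3.2 is therefore exponential in total work, including the work of the scheduler.

## 6 CONCLUSION

We have shown that the choice of block alone can carry an exact Gibbs sampler between phases. The Steered sampler does this by selecting a view that looks like a blind view of another component of the target. On random regular graphs of degree at least 27, it extends logarithmic mixing with independent-set updates strictly beyond the phase transition. This requires reading the variables to be updated and updating a linear number of them at once. No Metropolis-corrected rule on independent sets achieves it.

Theorem 5.3 shows that steering with independent sets fails at sufficiently low temperature, but we do not know where the failure begins. Condition (4.1) also excludes small degrees and regular bipartite graphs, so the two-dimensional grid remains open. Finally, it would be valuable to find an efficient scheduler in the setting of Theorem 4.3.

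## References

R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.*, 77, 2024.

N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Related Fields*, 131, 2005.

A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, and E. Vigoda. On mixing of Markov chains: Coupling, spectral independence, and entropy factorization. arXiv:2103.07459, 2021.

X. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing at the uniqueness threshold. In *STOC*, 2025.

Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

A. Dembo and A. Montanari. Gibbs measures and phase transitions on sparse random graphs. *Braz. J. Probab. Stat.*, 24, 2010.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23, 2013.

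J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 195, 2008.

A. Galanis and D. Štefankovič. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

J. E. Gonzalez, Y. Low, A. Gretton, and C. Guestrin. Parallel Gibbs sampling: From colored fields to thin junction trees. In *AISTATS*, 2011.

H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. *Ann. Appl. Probab.*, 28, 2018.

J. E. Hirsch. Discrete Hubbard–Stratonovich transformation for fermion lattice models. *Phys. Rev. B*, 28, 1983.

K. Łatuszyński, G. O. Roberts, and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.*, 23, 2013.

F. Maire and P. Vandekerkhove. On Markov chain Monte Carlo for sparse and filamentary distributions. arXiv:1806.09000, 2018.

D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 190, 2024.

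E. Mossel and A. Sly. Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.*, 41, 2013.

V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *J. Algorithms*, 7, 1986.

N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *NIPS*, 2012.

J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 152, 1993.

D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

G. Zanella and G. O. Roberts. Scalable importance tempering and Bayesian variable selection. *J. R. Stat. Soc. B*, 81, 2019.
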